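# Hard-Greedy PhiBE Policy Iteration without Smooth Policies: Cauchy Limits, a Local-Time Bias, and an End-to-End Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

PhiBE policy iteration (PhiBE-PI) controls an unknown diffusion from one off-policy batch. It fits a single linear critic and differentiates that critic twice along a greedy policy. Its known guarantee assumes that greedy policies are regular. We ask what the algorithm computes when only the features are regular. We first show that the assumption permits at most $m+1$ features for an $m$-dimensional action. Without it, the law of large numbers can fail. In every state dimension $d\ge2$, the empirical Galerkin matrix of a generic smooth critic with interior greedy actions has Cauchy fluctuations that do not shrink with the sample size. Their scale is an explicit integral over the cusps of the greedy policy.

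Switching of the greedy action causes a second failure. In a family of smooth problems, PhiBE-PI with increasingly rich features converges to the optimal policy of a different problem, which charges for local time at the switching states. Every iterate can then be worse than the initial policy by an arbitrary factor. Finally, we prove a one-batch end-to-end guarantee for a secant version of the algorithm. It needs no regularity of the greedy policies, and its statistical exponent is $1/2$ in every dimension.

## 1 Introduction

In continuous-time reinforcement learning, the objective is defined by a controlled diffusion, while the data are transitions recorded at spacing $\Delta t$. Ordinary action values lose their dependence on the action as $\Delta t\to0$, so a useful critic must measure advantages per unit time.

One route learns a value function together with a rescaled advantage [6, 7]. Mou [8] proves oracle inequalities for such a pair from trajectories of a known behavior policy. A second route, built on PhiBE [2, 3], learns one critic $Q$ and recovers the value as $\max_aQ$ [4]. Yao, Zhang, Yang and Zhu [1] turn this into PhiBE-PI and prove an end-to-end bound from a single reused batch. The linear-quadratic case is studied in [5].

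The second route applies a second-order operator to $s\mapsto Q(s,\pi(s))$, where $\pi$ is an argmax. The strong-form iteration of [4] therefore assumes that every greedy value is $C^2$. The analysis of [1] assumes that greedy features are smooth in the state and Lipschitz in the coefficients, and shows by example that this is not automatic. Optimal actions often switch, so a question remains: **what does PhiBE-PI compute when the features are smooth but the greedy policy is not?**

We first show that this case is unavoidable as features are added (Proposition 2.1). We then give three results.

1. The empirical Galerkin matrix has an explicit Cauchy limit, and the fitted critic can stay random with infinite data (Theorem 4.2 and Corollary 4.3).
2. Even when the matrix converges, the algorithm can solve the wrong control problem. We identify that problem in a solvable family (Theorem 4.5).
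3. A secant update satisfies an end-to-end bound for arbitrary $C^2$ features (Theorem 4.6). Its statistical term is $(n\Delta t)^{-1/2}$, compared with $(n\Delta t)^{-1/[d(q_{\rm ac}+2)]}$ in [1], where $q_{\rm ac}$ is an action-coverage exponent.

Several ideas come from earlier work. That generic singularities determine tail exponents goes back to Berry [9] in optics and to E, Khanin, Mazel and Sinai [10] in Burgers turbulence. Bec and Frisch [11] derived, by asymptotic expansion, a density tail of exponent $-2$ for the second derivative of a one-dimensional Burgers solution. This is the exponent behind our Cauchy law, and Appendix B uses a multidimensional form of their Lagrangian change of variables. We add the exact constant, a limit theorem in all dimensions, and the consequence for learning. Pointwise differentiation is also known to miss boundary terms in stochastic gradient estimation [12]. Our secant update is essentially Baird's advantage learning [13] in the least-squares form of [14], so only its guarantee is new.

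Section 2 gives the setting and Section 3 the algorithms. Section 4 states the main results, and Section 5 discusses their limits. The longer proofs are in the appendices.

## 2 Problem setup and the regularity gap

### 2.1 Control problem and data

The state follows $ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t$ in $\mathbb R^d$, with actions in a compact set $\mathcal A\subset\mathbb R^m$. Write $\Sigma=\sigma\sigma^\top$ and $\mathcal L^a=b\cdot\nabla+\frac12\Sigma:\nabla^2$. Define
$$
V^\pi(s)=\mathbb E_s\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt,\qquad V^*=\sup_\pi V^\pi,\qquad Q^*=\beta^{-1}(r+\mathcal L^aV^*).
$$
The batch consists of $n$ independent tuples $(s_i,a_i,r_i,s_i')$. Here $(s_i,a_i)$ has density $\mu$, the reward is $r_i=r(s_i,a_i)$, and $s_i'$ is reached by holding $a_i$ for time $\Delta t$. For a generic tuple, put $\Delta s=s'-s$ and $\Sigma_{\Delta t}(s,a)=\mathbb E[\Delta s\Delta s^\top\mid s,a]/\Delta t$. The state marginal of $\mu$ is $\bar\mu$.

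**Assumption A1 (Dynamics).** The functions $r,b,\sigma$ are bounded and have three bounded continuous derivatives near $\mathbb R^d\times\mathcal A$. The matrix $\Sigma$ is uniformly elliptic and does not depend on the action.

**Assumption A2 (Features).** The map $\Phi$, with values in $\mathbb R^{d_\phi}$, is bounded and has two bounded continuous derivatives near $\mathbb R^d\times\mathcal A$. Its Gram matrix $G=\mathbb E[\Phi\Phi^\top]$ satisfies $G\succeq g_*I$ with $g_*>0$.

**Assumption A3 (Sampling).** The density $\mu$ is supported in $\mathcal K\times\mathcal A$, where $\mathcal K\supset B_{2R}$ is compact. It is $C^2$ in $s\in\mathbb R^d$, with uniform bounds up to order two.

These assumptions follow from those of [1] after cutting off the features away from $\mathcal K$. By Girsanov's theorem, every measurable policy defines a unique diffusion law. For $\beta\ge1$, the function $V^*$ is $C^2$ and
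$$
V^*=\max_aQ^*,\qquad \beta\|V^*\|_\infty+\|\nabla V^*\|_\infty+\|\nabla^2V^*\|_\infty\le C. \tag{1}
$$
This is [1, Lemma E.2]. That lemma is stated for surrogate coefficients, but uses only uniform ellipticity and bounded $C^1$ norms, which A1 provides.

For $u\in\mathbb R^{d_\phi}$, set $Q_u=\Phi^\top u$ and $V_u=\max_aQ_u$. Fix a measurable greedy selector $\pi_u$ that depends only on the direction of $u$, and write $\Phi^u(s)=\Phi(s,\pi_u(s))$.

### 2.2 Greedy regularity limits the number of features

Assumptions A2(b) and A2(c) of [1] require, among other things, that $\pi_u$ be $C^2$ near $\mathcal K$ and that $\Phi^u$ be Lipschitz in $u$ on the whole unit sphere.

**Proposition 2.1 (Rigidity).** *Suppose that, at some state $s$, the map $\Phi(s,\cdot)$ is nonconstant and $u\mapsto\Phi^u(s)$ is continuous on the unit sphere. Then $\Phi(s,\mathcal A)$ contains the boundary of a strictly convex body in $\mathbb R^{d_\phi}$. Consequently $d_\phi\le m+1$, and $Q_u(s,\cdot)$ is nonconstant for every $u\ne0$.*

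*Proof.* Let $D$ be the convex hull of $\Phi(s,\mathcal A)$, and let $p$ maximize $u\cdot p$ over $D$, with $u\neq0$. For small $t>0$ and any $v$,
$$
(u+tv)\cdot\Phi^{u+tv}\ge(u+tv)\cdot p,\qquad u\cdot\Phi^{u+tv}\le u\cdot p.
$$
Hence $v\cdot\Phi^{u+tv}\ge v\cdot p$. Letting $t\downarrow0$ for every $v$ gives $p=\Phi^u$.

Thus every nonzero linear functional has exactly one maximizer on $D$, and it lies in $\Phi(s,\mathcal A)$. Since $D$ is not a point, it lies in no hyperplane. It is therefore a strictly convex body with $\partial D\subset\Phi(s,\mathcal A)$. The boundary has Hausdorff dimension $d_\phi-1$, while a Lipschitz image of $\mathcal A$ has dimension at most $m$. ∎

With a scalar action, the guarantee of [1] therefore allows at most two features, and it never allows an intercept. Richer feature spaces require a different analysis.

## 3 PhiBE-PI and a secant variant

Write $\Phi_i=\Phi(s_i,a_i)$, $\widehat c=\frac1n\sum_ir_i\Phi_i$ and $c=\mathbb E\widehat c$. The Galerkin matrix of [1] is
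$$
\widehat A^u=\frac1n\sum_{i=1}^n\Phi_i\Big[\beta\Phi_i-\frac{\Delta s_i}{\Delta t}\cdot\nabla\Phi^u(s_i)-\frac{\Delta s_i\Delta s_i^\top}{2\Delta t}:\nabla^2\Phi^u(s_i)\Big]^\top. \tag{2}
$$
As in [1, Appendix A], derivatives are taken pointwise. We set them to zero where they do not exist.

**Algorithm 1 (PhiBE-PI [1]).** Start from a unit vector $u_0$. For $j=0,\dots,N-1$, solve $\widehat A^{u_j}\theta_{j+1}=\widehat c$ and set $u_{j+1}=\theta_{j+1}/|\theta_{j+1}|$. Return $\pi_N=\pi_{u_N}$.

The secant variant replaces the Taylor polynomial in (2) by the increment it approximates:
$$
\widetilde A^u=\frac1n\sum_{i=1}^n\Phi_i\Big[\beta\Phi_i-\frac{\Phi^u(s_i')-\Phi^u(s_i)}{\Delta t}\Big]^\top. \tag{3}
$$

**Algorithm 2 (Secant PI).** Fix a $1/n$-net $\mathcal N$ of the unit sphere, with $u_0\in\mathcal N$ and $|\mathcal N|\le(Cn)^{d_\phi}$. Run Algorithm 1 with $\widetilde A^u$ in place of $\widehat A^u$, and round each new direction to a point of $\mathcal N$ within distance $1/n$.

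Rounding amounts to keeping $O(\log n)$ digits of each coordinate. Both algorithms keep the current direction if the system is singular or its solution is zero.

## 4 Large-sample behavior and the main guarantee

### 4.1 Policy evaluation: a Cauchy limit

**Assumption A4 (Rich smooth features).** The set $\mathcal A$ has nonempty interior. Near $\mathcal K\times\mathcal A$, the features are $C^\infty$ and their span contains all polynomials in $(s,a)$ of degree at most four.

Let $U$ be the open set of $u$ for which all greedy actions at all states of $\mathcal K$ are interior. For $u\in U$, let $\lambda(s,u)$ be the least eigenvalue of $-\nabla_a^2Q_u$, minimized over the greedy actions at $s$. The function $\lambda$ is lower semicontinuous. We call $s$ *degenerate* if $\lambda(s,u)=0$.

**Definition 4.1 (Cusp).** Suppose that a degenerate state has a unique greedy action, at which $\nabla_a^2Q_u$ has a one-dimensional kernel. Take orthogonal action coordinates $(z,w)$ centered there, with $z$ along the kernel. Let $\widetilde Q(s,z)$ be the local maximum of $Q_u$ over $w$. The state is a *cusp* if $\widetilde Q_{zzzz}<0$ and the vectors $\nabla_s\widetilde Q_z$ and $\nabla_s\widetilde Q_{zz}$ are linearly independent.

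A cusp is where a switching surface ends. The splitting lemma and the versality theorem [15, §§8 and 11] give a normal form near it. There is a local change of action coordinates $a=\alpha(s,z,w)$ such that
$$
Q_u(s,\alpha(s,z,w))=q(s)+x(s)z-\tfrac12y(s)z^2-\tfrac14z^4-|w|^2, \tag{4}
$$
with $\nabla x$ and $\nabla y$ independent. The maps $\alpha,q,x,y$ are jointly smooth in their arguments and in $u$. The nearby degenerate states are those with $x=y=0$, and they are again cusps.

The cusps in $\mathcal K$ thus lie on a manifold of codimension two. Denote their set by $\mathcal C_u$, and put $\xi(s)=\partial_z\Phi(s,\alpha(s,z,0))|_{z=0}$. For a matrix $T$, define
$$
\gamma_u(T)=\frac{3\pi}{10}\int_{\mathcal C_u}\int_{\mathcal A}\big|\Phi(s,a)^\top T\xi(s)\big|\,\frac{\nabla x^\top\Sigma_{\Delta t}(s,a)\nabla x}{|\nabla x\wedge\nabla y|}\,\mu(s,a)\,da\,d\mathcal H^{d-2}(s). \tag{5}
$$
Lemma A.2 shows that this does not depend on the charts. When $\gamma_u$ is finite, let $Z_u$ be the symmetric $1$-stable random matrix with
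$$
\mathbb Ee^{i\langle T,Z_u\rangle}=e^{-\gamma_u(T)},\qquad \langle T,Z\rangle=\operatorname{tr}(T^\top Z).
$$
Each $\langle T,Z_u\rangle$ is a Cauchy variable of scale $\gamma_u(T)$.

Call $u\in U$ *tame* if almost every state in $\mathcal K$ has a unique greedy action and every degenerate state in $\mathcal K$ is a cusp.

**Theorem 4.2 (Cauchy limit).** *Assume A1–A4 and $d\ge2$. Fix any $\beta>0$ and $\Delta t>0$, and let $n\to\infty$.*

*(a) If $u$ is tame, there is a deterministic matrix $A^u$ such that*
$$
\widehat A^u\Rightarrow A^u+Z_u.
$$
*When $d=2$, almost every $u\in U$ is tame.*

*(b) In every dimension, $\gamma_u$ is finite for almost every $u\in U$. There are deterministic centerings $A_n^u$ such that, if $u$ is drawn independently of the batch from any density on $U$, then*
$$
(u,\widehat A^u-A_n^u)\Rightarrow(u,Z_u).
$$

*(c) The function $\gamma_u$ is not identically zero exactly when some cusp has $\bar\mu(s)>0$. Such $u$ form an open set, and this set has a nonempty open subset in which almost every point is tame.*

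The proof is in Appendices A and B. The randomness passes to the fitted coefficient $\widehat\theta=(\widehat A^u)^{-1}\widehat c$.

**Corollary 4.3 (The critic stays random).** *In the setting of Theorem 4.2, let $u$ be tame and let $A^u$ be invertible, as it is for all large $\beta$. Put $\bar\theta=(A^u)^{-1}c$. Then*
$$
\widehat\theta\Rightarrow(A^u+Z_u)^{-1}c.
$$
*The limit is deterministic only if $\xi(s)\cdot\bar\theta=0$ at every cusp with $\bar\mu(s)>0$. If $d=2$, there is exactly one cusp, and $\xi\cdot\bar\theta\ne0$ there, then*
$$
\mathbb P\big((\xi\cdot\widehat\theta)(\xi\cdot\bar\theta)<0\big)\longrightarrow\frac1\pi\arctan\gamma_u\big((A^u)^{-\top}\big).
$$

*Proof.* By (2), $A^u-\beta G$ does not depend on $\beta$, which gives invertibility for large $\beta$. The matrix $Z_u$ has a density on a linear subspace. On that subspace the polynomial $\det(A^u+\cdot)$ is nonzero at the origin, so $A^u+Z_u$ is almost surely invertible. The continuous mapping theorem gives the limit.

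If the limit equals a constant $\theta$, then $Z_u\theta=c-A^u\theta$ is both constant and symmetric, hence zero. Thus $\theta=\bar\theta$ and $\gamma_u(v\bar\theta^\top)=0$ for every $v$. Now use (5).

With one cusp, (5) gives $Z_u=\zeta\xi^\top$ for a random vector $\zeta$. Hence $\xi\cdot\widehat\theta\Rightarrow\xi\cdot\bar\theta/(1+X)$, where $X=\langle(A^u)^{-\top},Z_u\rangle$ is Cauchy. The stated probability is $\mathbb P(X<-1)$. ∎

**Remark 4.4.** The number $\xi\cdot\widehat\theta$ is the fitted slope in the flat action direction. Its sign remains random with infinite data, unless the reward lies in a proper linear subspace.

A good initialization need not avoid cusps. Suppose $r=Q_u$ with $u$ in the open set of Theorem 4.2(c). By (1) and Lemma D.1, the $L^2(\mu)$ projection of $\beta Q^*$ has coefficient $u+O(1/\beta)$. For large $\beta$ it lies in the same open set.

For $d=1$, almost every $u\in U$ has no degenerate state (Appendix B). The effect is therefore generically absent in scalar problems.

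### 4.2 Policy iteration: a local-time bias

The greedy value $V_u$ is semiconvex. Its distributional Hessian is its pointwise Hessian plus a positive semidefinite singular measure, which records the kinks at switching surfaces. Sample states miss that measure. We now show that richer features need not remove the resulting error.

Consider the problem
$$
ds_t=a_{1,t}\,dt+dB_t,\qquad (a_1,a_2)\in[-1,1]^2,\qquad r=a_2\sin ks-\tfrac\kappa2a_1^2, \tag{6}
$$
where $k\ge1$ is an integer. Sample actions uniformly and independently of the state. Sample states from a smooth compactly supported density that is uniform modulo $2\pi$. As features, take the products of $1,a_1,a_1^2,a_2$ with the trigonometric polynomials of degree at most $K$.

Assumptions A1–A3 hold, and these features approximate $Q^*$ uniformly as $K\to\infty$. Start from $Q_{u_0}\propto r$, so that $\pi_0=(0,\operatorname{sign}\sin ks)$ is the myopic policy. Let $\operatorname{gap}(\pi)$ be the mean of $V^*-V^\pi$ over a period.

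**Theorem 4.5 (Local-time bias).** *Fix $\beta>0$ and $k$, and let $\kappa\ge\kappa_0(\beta,k)$. For every $K\ge2k$ and $N\ge1$, the output direction of Algorithm 1 converges in probability as $n\to\infty$ and then $\Delta t\to0$. Its gap converges to that of the limiting policy $\pi_{K,N}$. Moreover:*

*(a) For all such $K$ and $N$,*
$$
\operatorname{gap}(\pi_{K,N})\ge\frac{k^4}{\beta^2}\operatorname{gap}(\pi_0)>0.
$$

*(b) As $K,N\to\infty$, the policies $\pi_{K,N}$ converge in $L^2$ on a period to an optimal policy for*
$$
\mathbb E\Big[\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt-\frac k\beta\sum_{l\in\mathbb Z}\int_0^\infty e^{-\beta t}\,dL_t^{\,l\pi/k}\Big], \tag{7}
$$
*where $L^x$ is the local time of the state at $x$.*

*(c) For Algorithm 2 the same limits in $n$ and $\Delta t$ exist, and the limiting gap tends to zero as $K,N\to\infty$.*

The proof is in Appendix C. For $k^2>\beta$, every iterate of PhiBE-PI is worse than the policy it started from. This happens although every iterate chooses the switching action $a_2$ correctly.

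### 4.3 Local end-to-end guarantee

Fix an open neighborhood $\mathcal K_1$ of $\mathcal K$, and put
$$
\epsilon_\Phi=\min_\theta\sup_{\mathcal K_1\times\mathcal A}|Q^*-Q_\theta|,\qquad \Lambda=\log(2/\delta)+d_\phi\log(2n).
$$

**Theorem 4.6 (Guarantee without greedy regularity).** *Assume A1–A3. There are constants $\beta_0$ and $C$, independent of $n,N,\delta,\beta,\Delta t$, with the following property. Let $\beta\ge\beta_0$, $0<\Delta t\le1$, $\delta\in(0,1)$ and $n\ge C(1+\beta^{-2}\Delta t^{-2})\Lambda$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, for every $N\ge1$,*
$$
\sup_{B_R}(V^*-V^{\pi_N})\le C\Big[\epsilon_\Phi+\frac{\Delta t+4^{-N}+e^{-R}}\beta+\Big(\frac1\beta+\frac1{\beta^2\sqrt{\Delta t}}\Big)\sqrt{\frac\Lambda n}\Big].
$$

The proof is in Appendix D.

**Remark 4.7.** Compared with [1, Theorem 4.14], this result drops both greedy-regularity assumptions and the pointwise coverage assumption. Approximation and sampling errors enter linearly, rather than with the exponent $2/[d(q_{\rm ac}+2)]$. The approximation error is measured in the stronger sup norm, but only for $Q^*$.

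The sample condition has an extra factor $1/\Delta t$. It holds for large $n$ at the balancing choice $\Delta t\asymp n^{-1/3}$. It can also be relaxed to the condition of [1], namely $n\ge C(1+\beta^{-2}\Delta t^{-1})\Lambda$, by using the one-sweep update at the end of Appendix D.

## 5 Conclusion

The guarantee of [1] genuinely depends on its regularity assumptions. Without them, cusps can make policy evaluation random in the large-sample limit, and switching surfaces can change the objective. Using the observed increment of the greedy critic restores a guarantee and keeps the single-critic, one-batch structure.

Our results have several limits. Theorem 4.2 concerns one evaluation step, with interior greedy actions and a policy independent of the batch. For $d\ge3$ and non-tame $u$, we do not show that the centering converges. Theorem 4.5 treats a switching action that affects only the reward. As in [1], the discount threshold in Theorem 4.6 depends on the features, and we prove consistency under enrichment at fixed discount only for problem (6).

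## References

[1] C. Yao, Y. P. Zhang, L. Yang, Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915.

[2] Y. Zhu. PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.

[3] Y. Zhu, Y. P. Zhang, H. Zhang. Optimal-PhiBE: A PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208.

[4] Y. Zhu. PhiBE-Q-Learning: Bridging off-policy reinforcement learning and continuous-time control. arXiv:2606.21925.

[5] C. Yao, Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725.

[6] C. Tallec, L. Blier, Y. Ollivier. Making deep Q-learning methods robust to time discretization. ICML, 2019.

[7] Y. Jia, X. Y. Zhou. q-Learning in continuous time. JMLR 24, 2023.

[8] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

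[9] M. V. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. J. Phys. A 10, 1977.

[10] W. E, K. Khanin, A. Mazel, Ya. Sinai. Probability distribution functions for the random forced Burgers equation. Phys. Rev. Lett. 78, 1997.

[11] J. Bec, U. Frisch. Pdf's of derivatives and increments for decaying Burgers turbulence. Phys. Rev. E 61, 2000; arXiv:cond-mat/9906047.

[12] W. Lee, H. Yu, H. Yang. Reparameterization gradient for non-differentiable models. NeurIPS, 2018.

[13] L. C. Baird. *Reinforcement Learning Through Gradient Descent*. PhD thesis, Carnegie Mellon University, 1999.

[14] M. G. Lagoudakis, R. Parr. Least-squares policy iteration. JMLR 4, 2003.

[15] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko. *Singularities of Differentiable Maps*, Vol. I. Birkhäuser, 1985.

[16] W. K. Newey, D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Vol. 4, 1994.

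## A The contribution of a cusp

### A.1 The normal form

**Lemma A.1.** *For $x\ne0$, let $z(x,y)$ maximize $xz-yz^2/2-z^4/4$, and put $J=3z^2+y$. Then $z_{xx}$ is odd in $x$. On bounded sets, $J^{-2}$ is integrable and*
$$
|x|+|y|\le CJ,\qquad |z_{xx}|\le CJ^{-5/2},\qquad |\nabla z|^2+|z_{xy}|+|z_{yy}|+|zz_{xx}|\le CJ^{-2}.
$$
*For every $t>0$, the set $\{|z_{xx}|>t\}$ has area exactly $6/(5t)$. It shrinks to the origin as $t\to\infty$.*

*Proof.* The maximizer is the unique root of $z^3+yz=x$ that has the sign of $x$. In particular $z^2+y>0$. Hence $(x,y)\mapsto(z,J)$ maps $\{x\ne0\}$ bijectively onto $\{0<2z^2<J\}$, with
$$
x=z(J-2z^2),\qquad y=J-3z^2,\qquad dx\,dy=J\,dz\,dJ.
$$
Implicit differentiation gives
$$
z_x=\frac1J,\quad z_y=-\frac zJ,\quad z_{xx}=-\frac{6z}{J^3},\quad z_{xy}=\frac{6z^2-J}{J^3},\quad z_{yy}=\frac{2zJ-6z^3}{J^3}.
$$
The bounds follow. Integrability holds because integrating $J^{-2}\cdot J$ over $z$ leaves $\sqrt2J^{-1/2}$.

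Finally, $|z_{xx}|>t$ means $tJ^3/6<|z|<\sqrt{J/2}$. This forces $J<J_*$, where $J_*^{5/2}=3\sqrt2/t$. The area is
$$
2\int_0^{J_*}J\big(\sqrt{J/2}-tJ^3/6\big)\,dJ=\frac{12}{5t}-\frac6{5t}=\frac6{5t}.\qquad∎
$$

### A.2 A localized limit

Let $M$ denote one summand of (2). Call a complex function $F$ on matrices *admissible* if it is bounded and Lipschitz, and $F(X)=F'(0)X+O(|X|^2)$. Let $\gamma_{u,\chi}$ be (5) with an extra factor $\chi(s)$.

**Lemma A.2.** *Let $u\in U$ have a unique greedy action almost everywhere on $\mathcal K$. Let $\chi\ge0$ be Lipschitz, and suppose every degenerate state in $\mathcal K\cap\operatorname{supp}\chi$ is a cusp. There is a matrix $A_\chi$ such that, for every $T$ and every admissible $F$ with even part $1-\cos\langle T,\cdot\rangle$,*
$$
n\,\mathbb E[\chi(s)F(M/n)]\longrightarrow F'(0)A_\chi+\gamma_{u,\chi}(T).
$$

*Proof.* By a partition of unity, we may assume that $\chi$ is supported near one state. If that state is nondegenerate, then $\lambda$ is bounded below nearby. The implicit function theorem makes $\chi M$ integrable, and dominated convergence gives the limit $F'(0)\mathbb E[\chi M]$.

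Near a cusp, all greedy actions lie in the chart (4). Therefore
$$
\Phi^u(s)=\Phi\big(s,\alpha(s,z(x(s),y(s)),0)\big).
$$
The chain rule and Lemma A.1 give $M=z_{xx}Y+E$, where
$$
Y=-\frac{(\Delta s\cdot\nabla x)^2}{2\Delta t}\,\Phi(s,a)\xi(s)^\top,\qquad |E|\le C(1+|\Delta s|^2)J^{-2}.
$$
Since $\chi E$ is integrable and $F$ is Lipschitz, dominated convergence gives
$$
n\,\mathbb E\big[\chi\,\{F(M/n)-F(z_{xx}Y/n)\}\big]\longrightarrow F'(0)\mathbb E[\chi E].
$$

Complete $(x,y)$ to state coordinates $(x,y,v)$, with $ds=\iota\,dx\,dy\,dv$. Take $\chi$ supported in a product box that is symmetric in $x$. Define
$$
\mathcal G(x,y,v;t)=\iota\,\chi(s)\int_{\mathcal A}\mathbb E[F(tY)\mid s,a]\,\mu(s,a)\,da.
$$
When all starting points are driven by the same Brownian motion, the map $s\mapsto\Delta s$ is bounded and Lipschitz in $L^2$, uniformly in $a$. Thus $s\mapsto Y$ is Lipschitz in $L^1$, and
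$$
|\mathcal G(x,y,v;t)-\mathcal G(0,0,v;t)|\le C|t|(|x|+|y|).
$$
At $t=z_{xx}/n$, this difference multiplied by $n$ is at most $CJ^{-3/2}$, which is integrable. Its integral therefore converges to $F'(0)$ applied to a matrix that does not depend on $F$.

It remains to treat $n\int\mathcal G(0,0,v;z_{xx}/n)\,dx\,dy\,dv$ over the box. The part of $\mathcal G$ that is odd in $t$ integrates to zero, because $z_{xx}$ is odd in $x$. The even part $\mathcal G_e(v;t)$ is $O(\min\{1,t^2\})$. Hence the region $|z_{xx}|\le t_0$ contributes $O(1/n)$ for any fixed $t_0$. For large $t_0$, the box contains all of $\{|z_{xx}|>t_0\}$, so Lemma A.1 gives the limit
$$
\frac65\int\int_0^\infty\mathcal G_e(v;t)\,\frac{dt}{t^2}\,dv.
$$
This equals $\gamma_{u,\chi}(T)$, by the identities
$$
\int_0^\infty\frac{1-\cos ht}{t^2}\,dt=\frac\pi2|h|,\qquad
\mathbb E\big[|\langle T,Y\rangle|\mid s,a\big]=\tfrac12\nabla x^\top\Sigma_{\Delta t}\nabla x\,|\Phi^\top T\xi|,
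$$
and the coarea relation $\iota(0,0,v)\,dv=d\mathcal H^{d-2}/|\nabla x\wedge\nabla y|$. ∎

### A.3 Proof of the limit in Theorem 4.2(a)

Apply Lemma A.2 with $\chi=1$ and $F=1-e^{i\langle T,\cdot\rangle}$, and put $A^u=A_\chi$. Then
$$
\big(\mathbb Ee^{i\langle T,M\rangle/n}\big)^n\longrightarrow e^{i\langle T,A^u\rangle-\gamma_u(T)}.
$$
Lévy's continuity theorem gives the claim. ∎

## B Generic critics in arbitrary dimension

For $d\ge3$, other degenerate states can persist under perturbation. We show that they contribute nothing to the fluctuations, without classifying them.

Fix a compact set $U_0\subset U$. Let $\mathcal B\subset\mathcal K\times U_0$ be the set of pairs $(s,u)$ for which $s$ is degenerate but not a cusp. It is closed, by (4) and the lower semicontinuity of $\lambda$. Let $\mathcal B_\varepsilon$ be its closed $\varepsilon$-neighborhood in $\mathcal K\times U_0$.

### B.1 A pointwise bound

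**Lemma B.1.** *At any greedy action for $(s,u)\in\mathcal K\times U_0$, with $H=-\nabla_a^2Q_u$,*
$$
|\nabla_a^3Q_u(v,v,v)|\le C|H^{1/2}v|\,|v|^2. \tag{8}
$$
*If the greedy action is unique and $\lambda>0$, then $|M|\le C(1+|\Delta s|^2)\lambda^{-5/2}$.*

*Proof.* By compactness, greedy actions stay a distance $\eta>0$ from $\partial\mathcal A$. For $|v|=1$ and $|t|\le\eta$, maximality and Taylor's formula give
$$
t^3\nabla_a^3Q_u(v,v,v)\le3t^2v^\top Hv+Ct^4.
$$
Take $t$ of either sign, with $|t|$ a small fixed multiple of $|H^{1/2}v|$. If that quantity is zero, let $t\to0$ instead. This proves (8).

For $|e|\le1$, inequality (8) at $v=H^{-1}e$ gives the bound $C\lambda^{-5/2}$. By polarization, the same bound holds for $\nabla_a^3Q_u(H^{-1}e,H^{-1}e',H^{-1}e'')$ with bounded $e,e',e''$. Differentiating $\nabla_aQ_u(s,\pi_u(s))=0$ yields $\partial_i\pi_u=H^{-1}\partial_i\nabla_aQ_u$ and
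$$
e\cdot\partial_{ij}\pi_u=\nabla_a^3Q_u(H^{-1}e,\partial_i\pi_u,\partial_j\pi_u)+O(\lambda^{-2})=O(\lambda^{-5/2}).
$$
The chain rule completes the proof. ∎

### B.2 The volume of nearly degenerate states

**Lemma B.2.** *For compact $E\subset\mathcal K\times U_0$, the quantity*
$$
\rho_E(t)=t^{-5/2}\,\big|\{(s,u)\in E:\lambda(s,u)\le t\}\big|
$$
*is bounded uniformly in $E$ and $t>0$, and*
$$
\lim_{\varepsilon\to0}\limsup_{t\to0}\rho_{\mathcal B_\varepsilon}(t)=0.
$$
*Almost every pair $(s,u)$ has a unique greedy action and $\lambda>0$. If $d=2$, almost every $u$ is tame.*

*Proof.* **Change of variables.** By A4, after a linear change of coefficients we may write $Q_u=P+\Psi^\top\vartheta$, where $P$ ranges over all polynomials of degree at most four. Fix $s$ and expand $P$ in the state around $s$. Let $\ell\in\mathbb R^m$ be the coefficient of $a$, and let $u'$ collect the other coefficients.

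The greedy value is convex in $\ell$, and every greedy action is a subgradient. The greedy action is therefore unique for almost every $\ell$.

An action $a$ is critical exactly when $\ell=-\nabla_aQ_{(0,u')}(s,a)$. The derivative of the right side in $a$ is $H$. By the area formula, we obtain an upper bound on volume by replacing $du$ with $|\det H|\,da\,du'$.

For fixed $(s,a)$, replace the polynomial coefficients in $u'$ by the Taylor coefficients of $Q_u$ at $(s,a)$ up to order four, omitting $\nabla_aQ_u=0$. This change is triangular with determinant one. Next write $H=O\operatorname{diag}(\lambda_1,\dots,\lambda_m)O^\top$ with increasing eigenvalues. The Jacobian of this substitution is bounded on bounded sets. Express the remaining Taylor coefficients in the frame $O$, whose coordinates we call $(z,w)$.

We now have coordinates $(\lambda_1,\tau,p)$, where $\tau=Q_{zzz}$ and $p$ collects everything else, including $s$, $a$ and $O$. The variable $p$ ranges over a manifold of dimension $d+d_\phi-2$. The coefficient $u$ is a smooth function of $(\lambda_1,\tau,p)$.

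**Volume bound.** Let $P_t(E)$ be the set of $p$ such that, for some $\lambda_1\in[0,t]$ and some $\tau$, the pair $(s,u)$ lies in $E$ and $a$ is greedy. These sets are compact and lie in a common compact set. Since $\det H\le C\lambda_1$, and $|\tau|\le C\sqrt{\lambda_1}$ by (8),
$$
\rho_E(t)\le Ct^{-5/2}|P_t(E)|\int_0^t\lambda_1^{3/2}\,d\lambda_1\le C|P_t(E)|.
$$
In particular $\lambda>0$ almost everywhere. By compactness, $P_t(\mathcal B_\varepsilon)$ decreases to $P_0(\mathcal B)$ as $t,\varepsilon\downarrow0$. It remains to show that $P_0(\mathcal B)$ is null.

**The exceptional set.** On $P_0(\mathcal B)$ we have $\lambda_1=\tau=0$, and some condition of Definition 4.1 fails. When $m\ge2$, the set $\{\lambda_2=0\}$ is null. Off this set, maximizing over $w$ gives
$$
\widetilde Q_{zzzz}=Q_{zzzz}+3\sum_{j\ge2}\frac{Q_{zzw_j}^2}{\lambda_j},\qquad
\nabla_s\widetilde Q_z=\nabla_sQ_z,\qquad
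\nabla_s\widetilde Q_{zz}=\nabla_sQ_{zz}+\sum_{j\ge2}\frac{Q_{zzw_j}\nabla_sQ_{w_j}}{\lambda_j}.
$$
The quantities $Q_{zzzz}$, $\nabla_sQ_z$ and $\nabla_sQ_{zz}$ are distinct coordinates of $p$. Since $d\ge2$, the set where $\widetilde Q_{zzzz}=0$ or the two gradients are dependent is null. Maximality excludes $\widetilde Q_{zzzz}>0$.

The only remaining failure is a second greedy action. Adding $h|\cdot-a|^4$ to the critic, for $h\in\mathbb R$, moves $p$ along a line of fixed direction. If $a$ is greedy for one value of $h$, it is the unique greedy action for all smaller values. Each such line therefore has at most one point at which $a$ is greedy but not uniquely so. By Fubini's theorem, these points form a null set.

**Low dimensions.** If $d=2$, the map $p\mapsto u(0,0,p)$ is smooth between manifolds of equal dimension. It sends $P_0(\mathcal B)$ to a null set, so almost every $u$ is tame. If $d=1$, the whole image of this map is null, which proves the last claim of Remark 4.4. ∎

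### B.3 Proof of Theorem 4.2(b) and (c)

For (b), define
$$
A_n^u=\mathbb E\frac{M}{\max\{1,|M|/n\}},\qquad F(X)=1-e^{i\langle T,X\rangle}+\frac{i\langle T,X\rangle}{\max\{1,|X|\}}.
$$
The function $F$ is admissible, with $F'(0)=0$ and $|F(X)|\le C\min\{1,|X|^2\}$. For compact $E$, Lemma B.1 and the layer-cake formula give
$$
\int_{U_0}n\,\mathbb E\big[\mathbf 1_E|F(M/n)|\big]\,du\le Cn\iint_E\min\{1,n^{-2}\lambda^{-5}\}\,ds\,du\le C\int_0^1\rho_E\big((n^2h)^{-1/5}\big)\frac{dh}{\sqrt h}. \tag{9}
$$

Let $\chi_\varepsilon=\min\{1,(2\operatorname{dist}(\cdot,\mathcal B)/\varepsilon-1)_+\}$. For almost every $u$, Lemma A.2 gives
$$
n\,\mathbb E[\chi_\varepsilon F(M/n)]\to\gamma_{u,\chi_\varepsilon}(T).
$$
Since $\mathcal B$ is closed and contains no cusp, $\gamma_{u,\chi_\varepsilon}\uparrow\gamma_u$ as $\varepsilon\downarrow0$. Fatou's lemma and (9) with $E=\mathcal K\times U_0$ show that $\int_{U_0}\gamma_u(T)\,du<\infty$. As $\gamma_u$ is subadditive and homogeneous in $T$, it is finite for almost every $u$.

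The factor $1-\chi_\varepsilon$ is supported in $\mathcal B_\varepsilon$. By (9) and Lemma B.2, its contribution vanishes in $L^1(U_0)$ as $n\to\infty$ and then $\varepsilon\to0$. Hence $n\,\mathbb EF(M/n)\to\gamma_u(T)$ in measure on $U_0$.

Lemma B.2 also makes $\lambda^{-15/8}$ integrable. For almost every $u$ we therefore have $\mathbb E|M|^{3/4}<\infty$, and so $|A_n^u|=O(n^{1/4})$. Taking logarithms in
$$
\mathbb Ee^{i\langle T,M\rangle/n}=1-\mathbb EF(M/n)+i\langle T,A_n^u\rangle/n
$$
shows that $\mathbb Ee^{i\langle T,\widehat A^u-A_n^u\rangle}\to e^{-\gamma_u(T)}$ in measure on $U_0$. Exhaust $U$ by compact sets. Bounded convergence then gives convergence of the joint characteristic functions, which proves (b).

For (c), the feature span contains the constants and the action coordinates, so $\Phi\ne0$ and $\xi\ne0$. Also $\Sigma_{\Delta t}\succ0$, because the increment has a density. The first assertion follows from (5) and the continuity of $\bar\mu$. Openness follows by applying the implicit function theorem to $x=y=0$ in (4).

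For an example, center coordinates at an interior action and at a state with $\bar\mu>0$. Write $a=(z,w)$ and take
$$
Q_u=\varepsilon\big(s^{(1)}z-\tfrac12s^{(2)}z^2\big)-\tfrac14z^4-|w|^2.
$$
For small $\varepsilon>0$, this $u$ lies in $U$. Its degenerate states are those with $s^{(1)}=s^{(2)}=0$, and all are cusps. Since $\mathcal B$ is closed, nearby coefficients also have only cusps as degenerate states. Almost all of them are tame by Lemma B.2. ∎

## C The local-time limit

We prove Theorem 4.5. Norms are taken on the circle with normalized measure, and $\|\cdot\|_1$ extends to measures as total variation. Put
$$
g=\sin ks,\qquad \mathfrak m=k\sum_l\delta_{l\pi/k},\qquad f=|g|-\mathfrak m/\beta,\qquad \mathsf R=\partial_s(\beta-\tfrac12\partial_s^2)^{-1}.
$$
Then $|g|''=-k^2|g|+2\mathfrak m$ in distributions.

Let $\Pi$ be the Fourier projection onto degree at most $K$. The convolution kernel of $\mathsf R\Pi$ is
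$$
-4\sum_{l=1}^K\frac{l^2}{2\beta+l^2}\frac{\sin ls}l.
$$
The partial sums of $\sum\sin(ls)/l$ are uniformly bounded, and the weights increase within $[0,1]$. Abel summation therefore gives an absolute constant $C_0\ge1$ with
$$
\|\mathsf R\Pi\nu\|_\infty\le C_0\|\nu\|_1\qquad(K\le\infty). \tag{10}
$$
Set $\rho=2C_0\|f\|_1$, and assume $\kappa\ge8C_0\rho$. Note that $\||g|\|_1\le\|f\|_1$.

### C.1 Passage to the population iteration

Let $\mathcal O$ be the open set of $u$ with three properties: the coefficient of $a_1^2$ is everywhere negative, the greedy $a_1$ is everywhere interior, and the coefficient of $a_2$ is not identically zero.

On $\mathcal O$, the summands of (2) and (3) are locally dominated. At each $u$ they are almost surely continuous in $u$. The uniform law of large numbers [16, Lemma 2.4] then gives convergence in probability to the population matrices, uniformly on compact subsets of $\mathcal O$.

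These matrices extend continuously to $(u,\Delta t)\in\mathcal O\times[0,1]$. For (2), this holds because the conditional moments of $\Delta s$ are $a_1\Delta t$ and $\Delta t+a_1^2\Delta t^2$. For (3), it follows from Lemma D.1 and dominated convergence. At $\Delta t=0$, the first matrix applies $\mathcal L^a$ pointwise and the second applies it in distributions.

The gap is also continuous on $\mathcal O$, because the closed-loop drift varies continuously in sup norm and the reward varies continuously in $L^1$. It thus suffices to study the iteration at $\Delta t=0$, and to check that its matrices are invertible and its iterates stay in $\mathcal O$.

### C.2 The recursion

Consider a policy $(\alpha,\operatorname{sign}g)$, where $\alpha$ is a trigonometric polynomial with $\|\alpha\|_\infty\le\rho/\kappa$. Let $v$ be the fitted critic evaluated along this policy, and let braces denote pointwise derivatives. Since states and actions are sampled independently, the Galerkin equation of Algorithm 1 is
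$$
\beta Q=r+a_1p+\tfrac12h,\qquad p=\Pi\{v'\},\qquad h=\Pi\{v''\}.
$$
Therefore $\beta v=|g|-\frac\kappa2\alpha^2+\alpha p+\frac12h$. It follows that $v'=\{v'\}$ and $v''=\{v''\}+2\mathfrak m/\beta$. With $w=\Pi v$, we obtain $p=w'$ and
$$
\beta w-\tfrac12w''=\Pi\big[f+\alpha p-\tfrac\kappa2\alpha^2\big].
$$
In the homogeneous equation, $p=\mathsf R\Pi(\alpha p)$. By (10) this forces $p=0$, and then $w=h=Q=0$. The Galerkin matrix is therefore invertible.

The policies are consequently $(p_j/\kappa,\operatorname{sign}g)$, where
$$
p_0=0,\qquad p_{j+1}=\mathsf R\Pi\Big[f+\frac{p_jp_{j+1}-p_j^2/2}\kappa\Big]. \tag{11}
$$
If $\|p_j\|_\infty\le\rho$, then (10) gives $\|p_{j+1}\|_\infty\le\rho/2+\|p_{j+1}\|_\infty/8+\rho/16$. Hence $\|p_j\|_\infty\le\rho<\kappa$ for all $j$, and the iterates stay in $\mathcal O$.

For Algorithm 2 the derivatives are distributional. The same argument gives (11) with $|g|$ in place of $f$.

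### C.3 Identification of the limit

The map $p\mapsto\mathsf R[f+p^2/(2\kappa)]$ is a contraction of the ball of radius $\rho$ in $L^\infty$. Let $p^\dagger$ be its fixed point. Subtracting its equation from (11) gives
$$
p_{j+1}-p^\dagger=(\Pi-I)p^\dagger+\kappa^{-1}\mathsf R\Pi\big[p_j(p_{j+1}-p^\dagger)-\tfrac12(p_j-p^\dagger)^2\big].
$$
By (10),
$$
\|p_{j+1}-p^\dagger\|_2\le\tfrac17\|p_j-p^\dagger\|_2+\tfrac87\|(I-\Pi)p^\dagger\|_2.
$$
Thus $p_N\to p^\dagger$ in $L^2$ as $K,N\to\infty$.

We have $p^\dagger=W'$, where $W$ is periodic and
$$
\beta W-\tfrac12W''=|g|+\frac{(W')^2}{2\kappa}-\frac{\mathfrak m}\beta.
$$
For any control, the Itô–Tanaka formula gives
$$
W(s)=\mathbb E_s\int_0^\infty e^{-\beta t}\Big[\Big(|g|+\frac{(W')^2}{2\kappa}-a_1W'\Big)dt-\frac k\beta\sum_ldL_t^{\,l\pi/k}\Big].
$$
The coefficient of $dt$ is at least $r$, with equality at $(W'/\kappa,\operatorname{sign}g)$. This policy is therefore optimal for (7), which proves (b).

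With $|g|$ in place of $f$, the same verification identifies the fixed point as $p^*=(V^*)'$.

### C.4 The value gap

For $\pi=(p/\kappa,\operatorname{sign}g)$ with $\|p\|_\infty\le\rho$, the difference $\Gamma=V^*-V^\pi$ solves
$$
\beta\Gamma-\tfrac12\Gamma''=\frac p\kappa\Gamma'+\frac{(p-p^*)^2}{2\kappa}.
$$
By (10), $\|\Gamma'\|_\infty\le C\|p-p^*\|_2^2/\kappa$. Averaging the equation yields
$$
\operatorname{gap}(\pi)=\frac{\|p-p^*\|_2^2}{2\kappa\beta}\big(1+O(\kappa^{-1})\big). \tag{12}
$$
Together with Section C.3, this proves (c).

For (a), we have $p^*=\mathsf R|g|+O(\kappa^{-1})$. By (11), also $p_N=\mathsf R\Pi f+O(\kappa^{-1})$, uniformly in $K$ and $N\ge1$.

The function $\mathsf R|g|$ has frequencies $\pm2lk$ with $l\ge1$. Its amplitudes are proportional to
$$
\frac{l}{(\beta+2l^2k^2)(4l^2-1)},
$$
which is at most $1/l$ times the first amplitude. Hence the frequencies $\pm2k$ carry at least the fraction $6/\pi^2$ of $\|\mathsf R|g|\|_2^2$.

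Since $2\mathfrak m=|g|''+k^2|g|$, the Fourier coefficients of $f$ at $\pm2k$ are $1+3k^2/(2\beta)$ times those of $|g|$. For $K\ge2k$ it follows that
$$
\big\|\mathsf R\Pi f-\mathsf R|g|\big\|_2^2\ge\frac{27}{2\pi^2}\,\frac{k^4}{\beta^2}\,\big\|\mathsf R|g|\big\|_2^2.
$$
Because $27/(2\pi^2)>1$, applying (12) to $p_N$ and to $p_0=0$ proves (a) for large $\kappa$. ∎

## D The end-to-end bound

We prove Theorem 4.6. For a bounded Borel function $f$, put
$$
\nu(f)=\mathbb E\big[\Phi(s,a)\{f(s')-f(s)\}\big]/\Delta t.
$$
Let $P_t^a$ be the semigroup of $\mathcal L^a$, and let $\omega=(\mathcal L^a)^*(\Phi\mu)$. By A1–A3, $\omega$ is bounded and supported in $\mathcal K\times\mathcal A$.

### D.1 The population increment

As in [1, Appendix D], we move derivatives onto the sampling density. For secants this works even when $f$ is discontinuous.

**Lemma D.1.** *For every bounded Borel $f$,*
$$
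\nu(f)=\frac1{\Delta t}\int_0^{\Delta t}\iint\omega\,P_t^af\,ds\,da\,dt,\qquad |\nu(f)|\le\|\omega\|_{L^1}\|f\|_\infty.
$$
*For $f\in C^2$, we also have $\mathbb E[\Phi\mathcal L^af]=\iint\omega f\,ds\,da$.*

*Proof.* The last identity is integration by parts. For smooth compactly supported $f$, apply it to $P_t^af$ and integrate the backward equation in $t$. Both sides of the first identity are integrals of $f$ against finite vector measures, so the identity extends to bounded Borel $f$. ∎

Let $\theta^\circ$ attain $\epsilon_\Phi$. By (1) and the Gram bound, $|\theta^\circ|\le C/\beta$. A path started in $\mathcal K$ lies outside $\mathcal K_1$ at time $t\le1$ with probability at most $Ct$, by Chebyshev's inequality. Also $|P_t^aV^*-V^*|\le Ct$ by (1). Hence $|P_t^aV_{\theta^\circ}-V^*|\le\epsilon_\Phi+Ct$ on $\mathcal K$.

Since $c=\beta\mathbb E[\Phi Q^*]-\iint\omega V^*$, Lemma D.1 gives
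$$
|c+\nu(V_{\theta^\circ})-\beta G\theta^\circ|\le C(\beta\epsilon_\Phi+\Delta t). \tag{13}
$$

### D.2 One event for all iterations

Write $\widetilde A^u=\beta\widehat G-\widehat D^u$, where $\widehat G$ is the empirical Gram matrix. Put $D^u=\mathbb E\widehat D^u$ and $\varepsilon=\sqrt{\Lambda/n}$.

The summands of $\widehat D^u$ are bounded by $C/\Delta t$. Those of $\widehat D^uu$ are bounded by $C|\Delta s|/\Delta t$, because $\Phi^u\cdot u=V_u$ is Lipschitz. The latter are thus sub-Gaussian with scale $C\Delta t^{-1/2}$. Hoeffding's inequality and a union bound over $\mathcal N$ show that, with probability at least $1-\delta$, every $u\in\mathcal N$ satisfies
$$
\|\widehat G-G\|+|\widehat c-c|\le C\varepsilon,\qquad \|\widehat D^u-D^u\|\le\frac{C\varepsilon}{\Delta t},\qquad |(\widehat D^u-D^u)u|\le\frac{C\varepsilon}{\sqrt{\Delta t}}. \tag{14}
$$

Choose $\beta_0\ge1$ so that $\|\omega\|_{L^1}\|\Phi\|_\infty\le\beta_0g_*/16$. Lemma D.1 and the sample condition then give $\|\widehat D^u\|\le\beta g_*/8$ and $\widehat G\succeq g_*I/2$. All systems are therefore invertible, and $|\theta_j|\le C/\beta$.

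### D.3 Contraction

Set $\theta_0=0$ and $\widetilde\theta_j=|\theta_j|u_j$. Then $|\widetilde\theta_j-\theta_j|\le C/(\beta n)$ and $D^{u_j}\widetilde\theta_j=\nu(V_{\widetilde\theta_j})$. The equation $\beta\widehat G\theta_{j+1}=\widehat c+\widehat D^{u_j}\theta_{j+1}$ can be rewritten as
$$
\begin{aligned}
\beta G(\theta_{j+1}-\theta^\circ)={}&\big[c+\nu(V_{\theta^\circ})-\beta G\theta^\circ\big]+\nu(V_{\widetilde\theta_j}-V_{\theta^\circ})+\widehat D^{u_j}(\theta_{j+1}-\widetilde\theta_j)\\
&+(\widehat D^{u_j}-D^{u_j})\widetilde\theta_j+(\widehat c-c)-\beta(\widehat G-G)\theta_{j+1}.
\end{aligned} \tag{15}
$$
Let $e_j=|\theta_j-\theta^\circ|$ and
$$
\mathcal E=\epsilon_\Phi+\Delta t/\beta+(\beta^{-1}+\beta^{-2}\Delta t^{-1/2})\varepsilon.
$$
Using (13), (14) and $\|V_\theta-V_{\theta'}\|_\infty\le\|\Phi\|_\infty|\theta-\theta'|$, we obtain
$$
e_{j+1}\le\tfrac1{16}e_j+\tfrac18(e_{j+1}+e_j)+C\mathcal E.
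$$
Thus $e_{j+1}\le e_j/4+C\mathcal E$, and $e_N\le C(4^{-N}/\beta+\mathcal E)$.

### D.4 From the critic to the policy

The policy $\pi_N$ is greedy for $\widetilde\theta_N$. On $\mathcal K$, therefore,
$$
V^*-Q^*(\cdot,\pi_N)\le2\epsilon_\Phi+2\|\Phi\|_\infty|\widetilde\theta_N-\theta^\circ|\le C(4^{-N}/\beta+\mathcal E).
$$
Outside $\mathcal K$ the same difference is at most $C/\beta$. Itô's formula along $\pi_N$ gives
$$
V^*(s)-V^{\pi_N}(s)=\mathbb E_s\int_0^\infty\beta e^{-\beta t}\big[V^*(s_t)-Q^*(s_t,\pi_N(s_t))\big]\,dt.
$$
Bounded coefficients imply $\mathbb Ee^{|s_t-s|}\le Ce^{C_1t}$ for every policy. For $s\in B_R$ this gives $\mathbb P(s_t\notin\mathcal K)\le Ce^{C_1t-R}$. Taking $\beta_0\ge2C_1$ bounds the contribution from outside $\mathcal K$ by $Ce^{-R}/\beta$. This proves Theorem 4.6. ∎

The one-sweep update of Remark 4.7 is
$$
\beta\widehat G\theta_{j+1}=\widehat c+\widehat D^{u_j}\widetilde\theta_j.
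$$
Under the weaker sample condition, the last estimate in (14) gives $|\widehat D^uu|\le\beta g_*/8$. Hence $|\theta_{j+1}|\le C/\beta+|\theta_j|/4$, and the iterates remain $O(1/\beta)$. Identity (15) now holds without its third term. The operator-norm bound on $\widehat D^u$ is then not needed, and the same conclusion follows.
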